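# Robust Multiproduct Pricing: The Exact Cost of Small Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist screens buyers with linear utility and $d$-dimensional valuations. She holds a model distribution, but every valuation may be wrong by up to $\varepsilon$ in Euclidean distance. Her interim regret is the profit she forgoes relative to a seller who knows the true distribution. We assume a compact convex set of allocations, a smooth convex cost, and a compactly supported model density whose gradient is Lipschitz on $\mathbb R^d$.

We prove that minimax interim regret equals $(L+H)\varepsilon+o(\varepsilon)$ in every dimension. Here $L$ is the rate at which maximin profit falls and $H$ is the rate at which best case profit rises. Both are given by explicit integrals involving the mechanisms that are optimal for the model, which need not be unique or smooth. When $d\ge2$, $H$ can exceed the rate suggested by the envelope theorem. The proof rests on a sharp inequality for gradients of convex functions. For Prohorov neighborhoods on a compact type space, regret is of exact order $\varepsilon$ whenever model profit is positive.

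Keywords: Multidimensional Screening, Regret, Robustness, Misspecification

JEL Classification: D42, D81, D82

## 1 Introduction

### 1.1 Motivation

How much does a seller lose because her model of demand is slightly wrong? Bergemann & Schlag (2005) pose this question for a single good. One of their criteria, interim regret, compares her profit with that of a seller who knows the true distribution. Their calculations use contamination neighborhoods. They regard the Prohorov metric, which also allows small errors in all valuations, as conceptually preferable but hard to compute with. They close by pointing to the discriminating monopolist.

This paper treats small errors in all valuations for a monopolist with any number of products. The setting includes the sale of several indivisible goods by lotteries, and nonlinear pricing as in Mussa & Rosen (1978) and Rochet & Choné (1998). Optimal mechanisms for these problems are rarely known. The first order cost of uncertainty nevertheless has an exact formula, provided the cost is smooth and convex and the model density $f$ is compactly supported with a Lipschitz gradient.

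To describe it, suppose for the moment that the optimal mechanism is unique and smooth. Let $A(v)$ be the Jacobian of its allocation rule, and let $b(v)$ be the valuation minus marginal cost. Put
$$L=\int |Ab|\,f\,dv,\qquad H=\int\sqrt{(\operatorname{tr}A)\,(b\cdot Ab)}\;f\,dv .$$
If $\Pi_0$ is optimal model profit and each valuation can move by at most $\varepsilon$, Theorem 1 shows that, up to $o(\varepsilon)$,
$$\text{maximin profit}=\Pi_0-L\varepsilon,\qquad \text{best case profit}=\Pi_0+H\varepsilon,\qquad \text{minimax regret}=(L+H)\varepsilon .$$
The theorem needs neither uniqueness nor smoothness of the mechanism. It covers exclusion, bunching, finite menus and singular allocation rules.

The term $L$ is what an envelope argument predicts, since $Ab$ is the gradient of the profit earned from type $v$. The term $H$ can be strictly larger. An informed seller can replace a continuous product line by a fine discrete one at negligible cost. A buyer is then typically near at most one margin between products, so the whole error $\varepsilon$ can be spent on crossing that margin. The best arrangement of margins yields $H$. The main step is to show that no other mechanism yields more.

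Regret is the sum $L+H$ because nature can hide these favorable moves in thin layers at random locations, while moving all other buyers unfavorably. As a result, when the model optimum is unique, no hedge or randomization improves on it at first order.

Section 2 sets up the model and Section 3 studies its optimum. Section 4 bounds gains and losses, and Section 5 constructs the worst case demand. Section 6 combines them and gives examples.

### 1.2 Related Literature

For one good and contamination of a point mass, Bergemann & Schlag (2005) find that interim regret is linear to first order and that random pricing halves its slope. The idea of hiding a favorable mass of buyers at a random location comes from their saddle point analysis. Bergemann & Schlag (2011) treat Prohorov neighborhoods for one good under maximin profit and ex post regret. Also for one good, Besbes, Ma & Mouchtaki (2022) obtain worst case rates of interim regret: $\varepsilon$ in the Kolmogorov metric and $\sqrt\varepsilon$ in the Wasserstein metric.

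For multidimensional types, the known general guarantees discount prices and lose order $\sqrt\varepsilon$. See Madarász & Prat (2017), Hart & Reny (2019), and Hart & Nisan (2025), whose Wasserstein bound is sharp. Brustle, Cai & Daskalakis (2020) give related guarantees for auctions. These results need no density. We assume a smooth one and obtain the linear rate together with its constant.

Bartl, Drapeau, Obłój & Wiesel (2021) compute first order maximin corrections for differentiable losses and finite dimensional decisions. Our $L$ is the analogue of their formula. We know of no earlier analogue of $H$ or of the regret formula. The oscillation estimate in Lemma 1 appears in Carlier, Delalande & Mérigot (2024), and an upper bound of order $\varepsilon$ follows quickly from it. The exact constant requires Proposition 1.

We also borrow two devices from the calculus of variations: the blow-up method of Fonseca & Müller (1992), and layered constructions, or laminates (see Müller 1999).

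## 2 Model

### 2.1 Regret

A buyer of type $v\in\mathbb R^d$ who receives allocation $q\in Q$ and pays $p$ has utility $v\cdot q-p$. The seller earns $p-c(q)$. The following assumptions hold throughout.

**(A1)** $Q\subset\mathbb R^d$ is compact and convex, contains $0$, and has nonempty interior.

**(A2)** $c:\mathbb R^d\to\mathbb R$ is convex with Lipschitz gradient, $c(0)=0$, and $c\ge0$ on $Q$.

**(A3)** The model distribution $F_0$ has a compactly supported density $f$ whose gradient is Lipschitz on $\mathbb R^d$.

The case $Q=[0,1]^d$, $c=0$ is the multiple-good monopoly studied, for instance, by Daskalakis, Deckelbaum & Tzamos (2017). Assumption (A3) requires $f$ to vanish at the edge of its support, so it excludes uniform densities. We write $\Omega=\{f>0\}$.

A *mechanism* is a Borel map $v\mapsto(q(v),p(v))$ on $\mathbb R^d$ that is incentive compatible and individually rational. Equivalently, its indirect utility $u$ is convex and nonnegative, $\partial u\subset Q$, and $q(v)\in\partial u(v)$. We denote a mechanism by $u$, leaving the selection $q$ implicit. Any lottery over mechanisms is weakly dominated by its average, so random policies need no separate treatment.

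The profit from type $v$ is
$$g_u(v)=v\cdot q(v)-u(v)-c(q(v)).$$
Let $\Pi(u,F)=\int g_u\,dF$ and $\Pi^*(F)=\sup_u\Pi(u,F)$. *Interim regret* is
$$R(u,F)=\Pi^*(F)-\Pi(u,F).$$
We abbreviate $\Pi(u)=\Pi(u,F_0)$ and $\Pi_0=\Pi^*(F_0)$. The set of mechanisms with $\Pi(u)=\Pi_0$ is $\mathcal M$.

### 2.2 Neighborhoods

The neighborhood $\mathcal N_\varepsilon$ consists of the laws of $v+\varepsilon Z$, where $v\sim F_0$, $|Z|\le1$, and $Z$ may depend on $v$ in any way. This is the $\infty$-Wasserstein ball. We study
$$\bar R(\varepsilon)=\inf_u\sup_{F\in\mathcal N_\varepsilon}R(u,F),\qquad
\Pi^-(\varepsilon)=\sup_u\inf_{F\in\mathcal N_\varepsilon}\Pi(u,F),\qquad
\Pi^+(\varepsilon)=\sup_{F\in\mathcal N_\varepsilon}\Pi^*(F).$$
By Strassen (1965), the Prohorov neighborhood differs only in also allowing arbitrary moves with probability $\varepsilon$. We return to it in Corollary 1.

### 2.3 Convex Functions

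We write $B_r(v)$ for a closed ball, $E^r$ for the closed $r$-neighborhood of $E$, and $|E|$ for Lebesgue measure. Let $\Phi_A(z)=\frac12z\cdot Az$. Fix a ball $\mathbf B\supset\Omega^2$. Constants $C$ depend only on $d,Q,c,f$. Convergence of mechanisms means locally uniform convergence of indirect utilities, and limits in $\varepsilon$ may be taken along sequences.

The Hessian $D^2u$ of a convex function is a measure with positive semidefinite values. Let $\mu_u$ be its trace and write $D^2u=A_u\,\mu_u$, so that $\operatorname{tr}A_u=1$. By the divergence theorem, $\mu_u$ is bounded on each bounded set, uniformly over mechanisms. We use the following standard facts.

1. If $u_n\to u$, then $\nabla u_n\to\nabla u$ a.e., $D^2u_n\to D^2u$ weakly, and limits of subgradients are subgradients.
2. (Alexandrov; see Villani 2009, Theorem 14.25.) At Lebesgue almost every $v$, we have $\partial u(v+z)=\nabla u(v)+Mz+o(|z|)$, and $u$ has the corresponding second order expansion. The matrix $M$ is the Lebesgue density of $D^2u$.
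3. (Alberti 1993.) $A_u$ has rank one almost everywhere with respect to the singular part $\mu_u^s$.
4. (Ambrosio, Fusco & Pallara 2000, Chapter 3.) $\mu_u$ vanishes on $\mathcal H^{d-1}$-null sets. For a function in $W^{1,2}_{loc}$, $\mathcal H^{d-1}$-almost every point is a Lebesgue point.

Finally, let $u_\varepsilon\to u$ be convex, let $O$ be bounded, and let $\beta,z,z'$ be vectors. Integrating the Hessian along segments and applying Cauchy–Schwarz gives
$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{O^\varepsilon}\big|\beta\cdot[\nabla u_\varepsilon(v+\varepsilon z'+\varepsilon z)-\nabla u_\varepsilon(v+\varepsilon z')]\big|\,dv
\le\sqrt{\beta\cdot D^2u(\bar O)\beta}\;\sqrt{z\cdot D^2u(\bar O)z}. \tag{1}$$

## 3 The Model Optimum

Write $u^z=u(\cdot+z)$ for a translate of $u$. It is again a mechanism.

**Lemma 1 (Stability)**
*Let $u,\tilde u$ be mechanisms.*

1. *For all $v,v'$ there are $\bar v\in[v,v']$ and $\bar q\in[q(v),q(v')]$ with*
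$$g_u(v')-g_u(v)=(\bar v-\nabla c(\bar q))\cdot(q(v')-q(v)).$$
2. *$\operatorname{diam}\partial u(B_r(v))\le Cr^{1-d}\mu_u(B_{4r}(v))$. Hence $\int_E\operatorname{diam}\partial u(B_r(v))\,dv\le Cr\,\mu_u(E^{4r})$.*
3. *$|\Pi(u)-\Pi(\tilde u)|\le C\sup_{\mathbf B}|u-\tilde u|$.*
4. *$\Pi(u^z)+\Pi(u^{-z})\ge2\Pi(u)-C|z|^2$ for $|z|\le1$.*

**Proof.** (1.) By incentive compatibility, $p(v')-p(v)$ lies between $v\cdot(q(v')-q(v))$ and $v'\cdot(q(v')-q(v))$. Apply the mean value theorem to $c$.

(2.) Subtract a supporting plane, so that $u\ge0=u(v)$. On each ray from $v$, the values of $u$ up to distance $4r$ are at most $4r$ times its radial derivative at distance $4r$. By the divergence theorem, the mean of $u$ on $B_{4r}(v)$ is therefore at most $Cr^{2-d}\mu_u(B_{4r}(v))$. By Jensen's inequality, the maximum of $u$ on $B_{2r}(v)$ is at most $2^d$ times this mean. Subgradients on $B_r(v)$ are bounded by this maximum divided by $r$.

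(3.) Convexity of $c$ gives
$$g_{\tilde u}-g_u\ge(v-\nabla c(\nabla\tilde u))\cdot\nabla(\tilde u-u)-(\tilde u-u)\quad\text{a.e.}$$
The field $(v-\nabla c(\nabla\tilde u))f$ has total variation at most $C$. Integrate by parts, and then exchange $u$ and $\tilde u$.

(4.) We have $\Pi(u^z)=\int(g_u(v)-z\cdot\nabla u(v))f(v-z)\,dv$. By part 1, $g_u$ is within $C$ of a constant on $\mathbf B$. First differences of $f$ are $O(|z|)$ and second differences are $O(|z|^2)$. ∎

Parts 1 and 2 imply that, for $\varepsilon\le1$,
$$|\Pi(u,F)-\Pi(u)|\le C\varepsilon\qquad\text{for all }u\text{ and all }F\in\mathcal N_\varepsilon. \tag{2}$$
The functional $\Pi$ is concave and continuous, and $\Pi(u)\le C-\int uf$. Hence $\mathcal M$ is nonempty and convex, and

$$\text{if }\Pi(u_n)\to\Pi_0,\text{ then a subsequence of }u_n\text{ converges to a member of }\mathcal M. \tag{3}$$

The optimal allocation may jump and may fail to be unique. The wedge between valuation and marginal cost is nevertheless well defined.

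**Lemma 2 (Wedge)**
*There are a Borel set $\Omega^*\subset\Omega$ with $\mathcal H^{d-1}(\Omega\setminus\Omega^*)=0$ and a bounded Borel field $b$ such that*
$$v-\nabla c(q)=b(v)\qquad\text{for all }v\in\Omega^*,\ u\in\mathcal M,\ q\in\partial u(v).$$
*For $u\in\mathcal M$, the distributional gradient of $g_u$ in $\Omega$ is $A_ub\,\mu_u$.*

**Proof.** Let $\ell>0$ be a Lipschitz constant of $\nabla c$. The standard inequality
$$c(q')\ge c(q)+\nabla c(q)\cdot(q'-q)+\tfrac1{2\ell}|\nabla c(q')-\nabla c(q)|^2,$$
applied at midpoints, gives for any two mechanisms
$$\Pi_0\ge\Pi\Big(\frac{u+\tilde u}2\Big)\ge\frac{\Pi(u)+\Pi(\tilde u)}2+\frac1{8\ell}\int|\nabla c(\nabla u)-\nabla c(\nabla\tilde u)|^2f .$$
So $m=\nabla c(\nabla u)$ is the same, a.e. in $\Omega$, for all $u\in\mathcal M$. Apply the same display to $u^z$ and $u^{-z}$. By Lemma 1.4, the difference quotients of $m$ are bounded in $L^2_{loc}(\Omega)$, so $m\in W^{1,2}_{loc}(\Omega)$. Let $\Omega^*$ be its set of Lebesgue points and put $b(v)=v-m(v)$.

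Fix $v\in\Omega^*$ and $r_n\downarrow0$. For a.e. $z$, the gradient $\nabla u(v+r_nz)$ converges to the unique maximizer $q_z$ of $q\cdot z$ on $\partial u(v)$. Hence $\nabla c(q_z)=m(v)$ for a.e. $z$. The closed convex hull of these $q_z$ is $\partial u(v)$, and $\{\nabla c=m(v)\}$ is closed and convex. This proves the first claim.

The gradient of $v\cdot\nabla u-u$ is $A_uv\,\mu_u$. By the chain rule for functions of bounded variation (Ambrosio, Fusco & Pallara 2000, Theorem 3.96), the gradient of $c(\nabla u)$ is $A_um\,\mu_u$. This includes the jump part, because $\nabla c=m$ along each jump. ∎

We can now define the two constants. For $A$ positive semidefinite let
$$h(A,b)=\sqrt{(\operatorname{tr}A)(b\cdot Ab)}.$$
Then $h(A,b)\ge|Ab|$, with equality exactly when $Ab=0$ or $A$ has rank one. Put
$$L(u)=\int|A_ub|\,f\,d\mu_u,\qquad H(u)=\int h(A_u,b)\,f\,d\mu_u,\qquad L=\inf_{\mathcal M}L(u),\qquad H=\sup_{\mathcal M}H(u).$$
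Both integrands are homogeneous of degree one in $A$. For a unique smooth optimum these are therefore the formulas of the introduction.

**Lemma 3 (Small Moves)**
*Let $u\in\mathcal M$.*

1. *Let $\eta>0$, and let $K\subset\Omega^*$ be compact with $|b-b_0|\le\eta$ on $K$. There are an open $U\supset K$ and $\delta>0$ such that*
$$\big|g_{\tilde u}(v')-g_{\tilde u}(v)-b_0\cdot(\tilde q(v')-\tilde q(v))\big|\le2\eta\,|\tilde q(v')-\tilde q(v)|$$
*whenever $v\in U$, $|v'-v|\le\delta$, and $\tilde u$ is a mechanism with $\sup_{\mathbf B}|\tilde u-u|\le\delta$.*
2. *If mechanisms $u_\varepsilon$ converge to $u$ and $\xi\in C_c^\infty(\Omega;\mathbb R^d)$, then*
$$\frac1\varepsilon\int[g_{u_\varepsilon}(v+\varepsilon\xi(v))-g_{u_\varepsilon}(v)]f\,dv\to\int\xi\cdot A_ub\;f\,d\mu_u .$$

**Proof.** (1.) Otherwise there are violations with $\tilde u_n\to u$ and $v_n,v_n'\to v\in K$. Every limit point of the $\bar q_n$ of Lemma 1.1 lies in $\partial u(v)$. So $\bar v_n-\nabla c(\bar q_n)\to b(v)$, a contradiction.

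(2.) The density $f_\varepsilon$ of $v+\varepsilon\xi(v)$ satisfies $(f_\varepsilon-f)/\varepsilon\to-\operatorname{div}(f\xi)$ uniformly. Also $g_{u_\varepsilon}\to g_u$ boundedly and a.e. on $\mathbf B$. The limit is $-\int g_u\operatorname{div}(f\xi)$, and Lemma 2 applies. ∎

## 4 Gains and Losses

### 4.1 An Inequality for Convex Functions

By Lemma 3, profit varies locally like $b\cdot\nabla u$. We ask how much moves of size $\varepsilon$ can raise this quantity when only the average Hessian of $u$ is known.

**Proposition 1 (Sharp Bound on Gains)**
*Let $A$ be positive definite, and let $W:\mathbb R^d\to\mathbb R$ be convex with $W-\Phi_A$ periodic under $\mathbb Z^d$. For all $b\in\mathbb R^d$ and $\varepsilon>0$,*
$$\int_{[0,1]^d}\Big[\max_{q\in\partial W(B_\varepsilon(v))}b\cdot q-b\cdot\nabla W(v)\Big]dv\le\varepsilon\,h(A,b).$$

The proof replaces the ball by a paraboloid. For that shape, the gain satisfies a differential inequality in the width of the paraboloid.

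**Proof.** Normalize $|b|=1$. Rotate coordinates, and the period lattice with them, so that $b=e_d$. Write $v=(x,y)$ and $q=(q^x,t)$ with $y,t\in\mathbb R$. All integrals are over one period.

*Step 1: Reduction to a polyhedral function.* The inequality is preserved under locally uniform limits $W_n\to W$ with $A_n\to A$. Indeed, for $v'\in B_\varepsilon(v)$, $q\in\partial W(v')$ and $\delta>0$,
$$b\cdot q\le\frac{W(v'+\delta b)-W(v')}\delta\le\liminf_n\ \max\, b\cdot\partial W_n(B_{\varepsilon+\delta}(v)).$$
Apply Fatou's lemma and let $\delta\to0$.

By adding a small quadratic, we may assume that $k\mapsto(Ak)_d$ is injective on the lattice. Take the supporting planes of $W$ on a fine finite net of one period, and perturb their slopes slightly. Along with each resulting plane $W_j$, take its translates $W_j(v-k)+\Phi_A(v)-\Phi_A(v-k)$. In this way we may assume that $W=\max_jW_j$ is a locally finite maximum of affine functions, with slopes $q_j=(q_j^x,t_j)$ and all $t_j$ distinct. The cells $P_j=\{W=W_j\}$ are compact and convex. Discard the empty ones.

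*Step 2: Paraboloids.* For $s>0$ let $K_s=\{(x,y):y\le-|x|^2/2s\}$. The set $v+K_s$ meets $P_j$ if and only if
$$y\ge\gamma_j(x,s):=\min_{(x',y')\in P_j}\Big\{y'+\frac{|x'-x|^2}{2s}\Big\}.$$
The minimizer is unique, so $\gamma_j$ is $C^1$. With $\sigma=\nabla_x\gamma_j$, the minimizer is
$$(x-s\sigma,\ \gamma_j-s|\sigma|^2/2),$$
and $\partial_s\gamma_j=-|\sigma|^2/2$.

Let $j(v)$ be the index with the largest $t_j$ among the cells that meet $v+K_s$. On $P_j$ we have $t_j=(Av')_d+O(1)$, and $(Av')_d\to-\infty$ as $v'\to\infty$ within $v+K_s$. So only finitely many cells matter for bounded $(v,s)$. Define
$$G(s)=\int\big(t_{j(v)}-\partial_yW(v)\big)\,dv .$$
This function is nonnegative and nondecreasing.

Each set $\{t_{j(v)}\ge\tau\}$ is the epigraph of the locally Lipschitz function $\min_{t_i\ge\tau}\gamma_i$. Thus $j(v)$ is piecewise constant and changes only across a set $J$ contained in the graphs of the $\gamma_i$. Where two of the $\gamma_i$ agree, their derivatives agree almost everywhere. So almost every point of $J$ has an upper index $j$, a lower index $i$, and a slope $\sigma=\nabla_x\gamma_j$, and it lies on the graph of $\gamma_j$.

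Let $\nu$ be the measure $dx$ carried by the sheets of $J$. The upward normal times surface measure is then $(-\sigma,1)\,d\nu$.

*Step 3: Three identities.* The field $q_{j(v)}-Av$ is periodic, so its divergence in $x$ has mean zero:
$$\int_J(q_i^x-q_j^x)\cdot\sigma\,d\nu=\Sigma:=\operatorname{tr}A-A_{dd}. \tag{4}$$
The function $W(v)-W_{j(v)}(v)$ is periodic, so its derivative in $y$ has mean zero:
$$G(s)=\int_J(W_i-W_j)\,d\nu. \tag{5}$$
As $s$ grows, each sheet descends at speed $|\sigma|^2/2$. Hence $G$ is locally Lipschitz on $(0,\infty)$, and for a.e. $s$,
$$G'(s)=\frac12\int_J(t_j-t_i)|\sigma|^2\,d\nu. \tag{6}$$

For $v\in J$, the point $v-s(\sigma,|\sigma|^2/2)$ belongs to $P_j$, where $W_j\ge W_i$. Therefore
$$W_i(v)-W_j(v)\le s\,(q_i^x-q_j^x)\cdot\sigma-\frac s2(t_j-t_i)|\sigma|^2 .$$
Integrating and using (4)–(6) gives $G\le s\Sigma-sG'$, that is, $(sG)'\le s\Sigma$. Since $sG(s)\to0$ as $s\to0$,
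$$G(s)\le s\Sigma/2 .$$

*Step 4: Back to balls.* With $a=(s^2+\varepsilon^2)/2s$ we have $B_\varepsilon(0)\subset ae_d+K_s$. The mean of $\partial_yW(v+ae_d)-\partial_yW(v)$ is $aA_{dd}$. So the integral in the statement is at most
$$G(s)+aA_{dd}\le\frac s2\operatorname{tr}A+\frac{\varepsilon^2}{2s}A_{dd}.$$
Take $s=\varepsilon\sqrt{A_{dd}/\operatorname{tr}A}$. ∎

The constant is sharp in every dimension. Let $W=\sum_i\phi(v_i)$, where $\phi$ interpolates $s^2/2$ linearly between the integers, and let $b=(1,\dots,1)$. Both sides are then $d\varepsilon+o(\varepsilon)$. For the quadratic $\Phi_I$, which has the same average Hessian, the left side is only $\sqrt d\,\varepsilon$.

### 4.2 Near Optimal Mechanisms

**Proposition 2 (Gains and Losses)**
*Let $u\in\mathcal M$, and let $u_\varepsilon\to u$ be mechanisms. Then:*

1. $\displaystyle\limsup_{\varepsilon\to0}\frac1\varepsilon\int\Big[\sup_{B_\varepsilon(v)}g_{u_\varepsilon}-g_{u_\varepsilon}(v)\Big]f\,dv\le H(u);$
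2. $\displaystyle\limsup_{\varepsilon\to0}\frac1\varepsilon\int\Big[g_u(v)-\inf_{B_\varepsilon(v)}g_u\Big]f\,dv\le L(u).$

**Proof.** (1.) Write $\mu=\mu_u$. Let $\nu_\varepsilon$ be the measure whose density is the bracket divided by $\varepsilon$. Pass to a subsequence that attains the limit superior. By Lemma 1, a further subsequence converges weakly in the interior of $\mathbf B$ to some $\nu\le C\mu$. It suffices to prove
$$\frac{d\nu}{d\mu}\le h(A_u,b)\qquad\mu\text{-a.e. in }\Omega^*. \tag{7}$$

For a vector $\beta$ and an open set $O$ put
$$\Gamma(\beta,O)=\limsup_{\varepsilon\to0}\frac1\varepsilon\int_O\big[\max\,\beta\cdot\partial u_\varepsilon(B_\varepsilon(v))-\beta\cdot\nabla u_\varepsilon(v)\big]dv .$$
This is sublinear in $\beta$. Fix $v_0\in\Omega^*$, let $b_0=b(v_0)$, and let $O_r$ be the open cube of side $r$ centered at $v_0$. We use only cubes with $\mu$-null boundary. Lemmas 3.1 and 1.2 give
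$$\nu(O_r)\le\Gamma(b_0,O_r)+o(1)\,\mu(O_r)\qquad(r\to0). \tag{8}$$
We now differentiate $\nu$ along these cubes. Fix $\eta\in(0,\frac12)$.

*Absolutely continuous part.* Let $u$ have Hessian $M$ at $v_0$. Define
$$\hat u(z)=r^{-2}\big[u_\varepsilon(v_0+rz)-u(v_0)-rz\cdot\nabla u(v_0)\big].$$
For small $r$, and then all small $\varepsilon$, the function $\omega=\hat u-\Phi_{M+\eta I}$ differs from $-\eta|z|^2/2$ by less than $\eta^2/4$ on $[-1,1]^d$. Put
$$W(z)=\Phi_{M+\eta I}(z)+\max\{\omega(z-k):k\in\mathbb Z^d,\ z-k\in[-1,1]^d\}.$$

Each function $\Phi_{M+\eta I}+\omega(\cdot-k)$ is a translate of $\hat u$ plus an affine function. It is not maximal near the boundary of its cube, where the nearest lattice point does strictly better. Hence $W$ is convex, and $W-\Phi_{M+\eta I}$ is periodic.

On the centered cube of side $1-\eta$ we have $|z-k|^2\ge|z|^2+\eta$ for all $k\ne0$. So $W=\hat u$ there. Apply Proposition 1 with radius $\varepsilon/r$. Its integrand is nonnegative, so
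$$\Gamma(b_0,O_{(1-2\eta)r})\le r^d\,h(M+\eta I,b_0).$$
Let $r\to0$ and then $\eta\to0$ in (8). The Lebesgue density of $\nu$ is at most $h(M,b_0)$ at almost every $v_0$. This is (7) for the absolutely continuous part of $\mu$.

*Singular part.* At $\mu^s$-almost every $v_0$, the ratio $D^2u(O_r)/\mu(O_r)$ tends to $A_u(v_0)=ee^T$. Here $e$ is a unit vector, with its sign chosen so that $e\cdot b_0\ge0$. Write $O=O_r$. There is a positive $\delta=\delta(r)\to0$ such that $e'\cdot D^2u(O)e'\le\delta\mu(O)$ for all unit vectors $e'\perp e$.

Let $q=\nabla u_\varepsilon(v)$ and $q'\in\partial u_\varepsilon(B_\varepsilon(v))$. First take $q''=\nabla u_\varepsilon(v+\varepsilon e'/\sqrt\delta)$. Monotonicity of $\partial u_\varepsilon$ gives $e'\cdot(q'-q'')\le\sqrt\delta\,|q''-q'|$. Thus
$$e'\cdot(q'-q)\le e'\cdot(q''-q)+\sqrt\delta\,\big(|q''-q|+|q'-q|\big).$$
By (1) and Lemma 1.2,
$$\Gamma(e',O)\le C\sqrt\delta\,\mu(O). \tag{9}$$

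Next take $q''=\nabla u_\varepsilon(v+(1+\eta)\varepsilon e)$. Monotonicity gives
$$e\cdot(q'-q'')\le\eta^{-1}|(q''-q')^\perp|,$$
where $\perp$ denotes the component orthogonal to $e$. Bound $e\cdot(q''-q)$ and $(q''-q)^\perp$ by (1), and $(q'-q)^\perp$ by (9). This yields
$$\Gamma(e,O)\le\big(1+\eta+C\sqrt\delta/\eta\big)\mu(O).$$
Use sublinearity and (8), and let $r\to0$ and then $\eta\to0$. We obtain
$$\frac{d\nu}{d\mu}(v_0)\le e\cdot b_0=h(A_u,b)=|A_ub| .$$

(2.) Define $\nu$ from the bracket in part 2. The argument for the singular part, applied to $-g_u$ and $-b$, gives $d\nu/d\mu\le|A_ub|$ for $\mu^s$-almost every point.

By Alexandrov's theorem and Lemma 1.1, the density of $\nu_\varepsilon$ converges a.e. in $\Omega$ to $|Mb|$. It is bounded by $C\varepsilon^{-d}\mu(B_{4\varepsilon}(v))=X_\varepsilon+Y_\varepsilon$, where the two terms come from the absolutely continuous and singular parts of $\mu$. The $X_\varepsilon$ converge in $L^1_{loc}$ and so are uniformly integrable. The $Y_\varepsilon$ converge weakly to $C\mu^s$. Hence $\nu\le|Mb|\,dv+C\mu^s$ in $\Omega$, which settles the absolutely continuous part. ∎

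## 5 Worst Case Demand

We now make an optimal mechanism slightly coarser, so that its profit changes mainly across thin layers. Nature will move the buyers in these layers favorably and all other buyers unfavorably.

### 5.1 Coarse Menus

The conjugate $w^*$ of a convex function $w$ is its price schedule. Granting a bounded Lipschitz rebate $\psi(q)$ gives the indirect utility
$$T_\psi w(v)=\max_q\{v\cdot q-w^*(q)+\psi(q)\}.$$
A maximizer $q$ minimizes the convex function $q'\mapsto w^*(q')-v\cdot q'+\operatorname{Lip}(\psi)|q'-q|$. It therefore lies in $\partial w(v')$ for some $v'$ within $\operatorname{Lip}(\psi)$ of $v$. Hence
$$T_\psi w(v)=\max\big\{w(v')+q\cdot(v-v')+\psi(q):\ |v'-v|\le\operatorname{Lip}(\psi),\ q\in\partial w(v')\big\}. \tag{10}$$

The first lemma treats points where the allocation is differentiable. Lengths are measured in units of $\varepsilon$.

**Lemma 4 (Smooth Allocations)**
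*Let $A$ be positive semidefinite, $b\in\mathbb R^d$, $|\xi|\le1$ and $\eta>0$. There are a bounded Lipschitz $\psi$ and $\rho,\rho',\delta>0$ with the following property.*

*Let $w$ be convex with $|w-\Phi_A|\le\delta$ on $B_{\rho'}(0)$. Let $y\in\mathbb R^d$ and $\tilde W=T_{\psi(y+\cdot)}w$. Let $D$ be a cube of side $\rho$ containing $0$. Then there are a Borel set $S\subset D$ with $|S|\le\eta|D|$ and a finitely valued Borel field $\zeta$ of unit vectors such that*
$$\int_Sb\cdot\big[\nabla\tilde W(z+\zeta(z))-\nabla\tilde W(z+\xi)\big]dz\ge\big(h(A,b)-\xi\cdot Ab-\eta\big)^+|D| .$$

**Proof.** If $b\cdot Ab=0$, take $S$ empty. Otherwise let $\beta=\sqrt{b\cdot Ab}$ and $\bar a=Ab/\beta$.

*A decomposition of $A$.* We find probabilities $\pi_k>0$ and distinct vectors $a_k$ with
$$\sum\pi_ka_ka_k^T=A,\qquad\sum\pi_ka_k=\bar a,\qquad|a_k|^2=\operatorname{tr}A,\qquad a_k\cdot b=\beta. \tag{11}$$
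The matrix $A-\bar a\bar a^T$ is positive semidefinite and annihilates $b$. If it is zero, use the single vector $\bar a$. Otherwise write it as $\sum\alpha_ir_ir_i^T$ with $\alpha_i>0$ and orthonormal $r_i\perp b$, and let $\tau=\sum\alpha_i$.

The equation $|\bar a+sr_i|^2=\operatorname{tr}A$ has two roots with product $-\tau$. The mean zero distribution on these roots thus has variance $\tau$. Draw $i$ with probability $\alpha_i/\tau$, and then draw $s$ from this distribution. The random vector $\bar a+sr_i$ satisfies (11).

*The layers.* Let $\phi$ interpolate $s^2/2$ linearly between the multiples of a large number $N$, and put
$$W(z)=\sum_k\pi_k\phi(a_k\cdot z).$$
Then $W-\Phi_A$ is bounded. The function $b\cdot\nabla W$ jumps by $\pi_kN\beta$ across the hyperplanes $a_k\cdot z\in N\mathbb Z$. These have normal $n_k=a_k/|a_k|$ and spacing $N/|a_k|$. No two families are parallel, by (11).

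Let $S_k$ be the set of points at distance less than $1$ from family $k$ and more than $1$ from every other family. Put $\zeta=n_k$ on $S_k$. On $S_k$, the difference $b\cdot[\nabla W(z+n_k)-\nabla W(z+\xi)]$ equals the jump when the signed distance to the hyperplane lies in $(-1,-\xi\cdot n_k)$. Otherwise it is zero almost everywhere.

The union of the $S_k$ has density $O(1/N)$, and the discarded overlaps have density $O(1/N^2)$. So the gain per unit volume is
$$\sum_k\pi_k\beta|a_k|(1-\xi\cdot n_k)-O(1/N)=h(A,b)-\xi\cdot Ab-O(1/N).$$
These estimates involve only periodic functions of one or two independent linear forms. Their averages over large cubes therefore converge uniformly in the position of the cube. Choose $N$, and then $\rho$, so that on every cube of side $\rho$ the density is at most $\eta$ and the average gain is at least $h(A,b)-\xi\cdot Ab-\eta/2$.

*The rebate.* Let $P$ be the orthogonal projection on the range of $A$, and put
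$$\psi(q)=\Phi_A^*(Pq)-W^*(Pq).$$
This function is bounded and semiconcave, hence Lipschitz. If $Az_0=Py$, expanding the quadratic $\Phi_A^*$ shows that $T_{\psi(y+\cdot)}\Phi_A$ equals $W(\cdot+z_0)$ plus an affine function. The translated layers thus deliver the above gain when $w=\Phi_A$.

Now take $\rho'=\rho\sqrt d+\operatorname{Lip}(\psi)+3$. As $\delta\to0$, $\partial w(z)$ approaches $Az$ uniformly on $B_{\rho'-1}(0)$. By (10), $\tilde W-T_{\psi(y+\cdot)}\Phi_A$ tends to zero on $D^2$, uniformly in $y$ and $D$. Both functions are convex and uniformly Lipschitz there. By Arzelà–Ascoli and fact 1, their gradients become uniformly close in $L^1(D^1)$. For small $\delta$, the average gain falls by at most $\eta/2$. If the resulting bound is negative, take $S$ empty instead. ∎

The second lemma treats the singular part of the Hessian, covering both jumps and singular continuous variation.

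**Lemma 5 (Steep Allocations)**
*Let $w$ be a mechanism, $e$ a unit vector, $O$ a bounded open set, and $\kappa,\eta>0$. Put $\lambda=\kappa\sqrt\varepsilon$,*
$$\psi(q)=-\lambda\operatorname{dist}(e\cdot q,\lambda\mathbb Z),$$
*and $\tilde w=T_\psi w$. There are Borel sets $S\subset O^\varepsilon$ such that:*

1. *for small $\varepsilon$, each segment of length $2\lambda$ parallel to $e$ meets $S$ in length at most $\eta\lambda$;*
2. $\displaystyle\liminf_{\varepsilon\to0}\frac1{2\varepsilon}\int_Se\cdot[\nabla\tilde w(v+\varepsilon e)-\nabla\tilde w(v-\varepsilon e)]\,dv\ge e\cdot D^2w(O)e-|O| .$

**Proof.** Fix a line parallel to $e$, with coordinate $y$. Let $\phi$, $\tilde\phi$ and $O'$ be the restrictions of $w$, $\tilde w$ and $O$ to it. Maximizing first over $q$ with $e\cdot q=\theta$ gives
$$\tilde\phi(y)=\max_\theta\{y\theta-\phi^*(\theta)-\lambda\operatorname{dist}(\theta,\lambda\mathbb Z)\},\qquad|\tilde\phi-\phi|\le\lambda^2/2 .$$

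Put $\tau=\eta\kappa^2/8$ and $r=\varepsilon^{3/4}$. Let $Y$ consist of the points $y\in O'$ of either of two kinds:

- (i) $y$ is within $r$ of an atom of $\phi''$ of mass at least $\tau$;
- (ii) $y$ is an atom of $\tilde\phi''$ of mass at least $\lambda$, and $\tilde\phi''([y-3\lambda,y+3\lambda])\le2\tau$.

On this line let $S=Y+[-\varepsilon,\varepsilon]$. The union over all lines is analytic, hence Lebesgue measurable. We may replace it by a Borel subset of equal measure.

(1.) The measure $\phi''$ has at most $\operatorname{diam}Q/\tau$ atoms of mass at least $\tau$. So points of kind (i) contribute length $O(r)=o(\lambda)$, uniformly over lines. At most $2\tau/\lambda$ points of kind (ii) lie within $\varepsilon$ of a given segment. They contribute at most $4\varepsilon\tau/\lambda=\eta\lambda/2$.

(2.) The integrand equals $\tilde\phi''([y-\varepsilon,y+\varepsilon])$ a.e., so its integral over $S$ on the line is at least $2\varepsilon\tilde\phi''(Y)$. By Fubini's theorem and Fatou's lemma, it suffices to show
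$$\liminf\tilde\phi''(Y)\ge\phi''(O')-|O'|. \tag{12}$$

At each atom $y\in O'$ of mass at least $\tau$, comparing difference quotients gives
$$\tilde\phi''([y-r,y+r])\ge\phi''(\{y\})-2\lambda^2/r,$$
and $\lambda^2/r\to0$. So $Y$ captures these atoms.

Now let $I\subset O'$ be a compact interval containing none of them. By weak convergence, for small $\varepsilon$ the second condition in (ii) holds throughout $I$. The interval $\Theta=\partial\tilde\phi(I)$ has length $\tilde\phi''(I)$. Its endpoints are maximizers in the formula for $\tilde\phi$, so they are subgradients of $\phi$ at points of $I^\lambda$. Thus $(\phi^*)'$ varies by at most $|I|+2\lambda$ inside $\Theta$.

Consider the cells $[k\lambda,(k+1)\lambda]\subset\Theta$. Call a cell *short* if $(\phi^*)'$ varies by at most $\lambda$ inside it. At most $|I|/\lambda+2$ cells are not short. So the short cells have total length at least $\tilde\phi''(I)-|I|-4\lambda$.

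On a short cell, $\phi^*+\lambda\operatorname{dist}(\cdot,\lambda\mathbb Z)$ lies above its chord. Its convex envelope $\tilde\phi^*$ is therefore affine on the cell. The whole cell then lies in $\partial\tilde\phi(y)$ for a single $y\in I$, which is of kind (ii). Hence
$$\liminf\tilde\phi''(Y\cap I)\ge\phi''(\operatorname{int}I)-|I| .$$
Summing over finitely many disjoint such intervals, chosen to nearly exhaust the remaining mass, proves (12). ∎

### 5.2 Nature's Strategy

**Proposition 3 (Worst Case Demand)**
*Let $u,w\in\mathcal M$, and let $u_\varepsilon\to u$ be mechanisms. Then*
$$\liminf_{\varepsilon\to0}\frac1\varepsilon\sup_{F\in\mathcal N_\varepsilon}R(u_\varepsilon,F)\ge L(u)+H(w).$$
*This remains true if $F$ must be carried by the support of $f$.*

**Proof.** Fix $\eta,\kappa\in(0,1)$. Let $\lambda=\kappa\sqrt\varepsilon$, and let $\bar\mu=dv+\mu_u+\mu_w$ on $\Omega$.

*Step 1: Patches.* Up to a $\bar\mu$-null set, split $\Omega^*$ into two parts.

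- The *regular* part carries no singular mass, and on it $w$ has an Alexandrov Hessian $M(v)$.
- The *singular* part is Lebesgue null. By Alberti's theorem for $u+w$, on it $A_u=A_w=aa^T$ for a unit field $a$. We choose the sign so that $a\cdot b\ge0$.

Let $\xi^*=-a$ on the singular part. On the regular part let $\xi^*=-A_ub/|A_ub|$, or $0$ where this is undefined. Then $\xi^*\cdot A_ub=-|A_ub|$ holds $\mu_u$-a.e.

There are finitely many disjoint compact sets $K_j$ of positive $\bar\mu$-measure, each inside one of the two parts, with $\bar\mu(\Omega\setminus\bigcup K_j)\le\eta$ and the following properties.

- On $K_j$, the functions $f,b,\xi^*$ are within $\eta$ of constants $f_j,b_j,\xi_j$. These are their values at one point of the same part. For singular $K_j$ write $e_j=-\xi_j$, so that $e_j\cdot b_j\ge0$.
- For regular $K_j$ there is a positive semidefinite $M_j$ such that $h(M,b)$ and $Mb$ are within $\eta$ of $h(M_j,b_j)$ and $M_jb_j$ on $K_j$.
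- For regular $K_j$, let $\psi_j,\rho_j,\rho_j',\delta_j$ come from Lemma 4 for $(M_j,b_j,\xi_j,\eta)$. For all small $\varepsilon$ and all $v\in K_j$, the function
$$w_{v,\varepsilon}(z)=\varepsilon^{-2}\big[w(v+\varepsilon z)-w(v)-\varepsilon z\cdot\nabla w(v)\big]$$
is within $\delta_j$ of $\Phi_{M_j}$ on $B_{\rho_j'}(0)$.

To obtain these sets, cover the possible values of $(f,b,\xi^*)$, and of $M$ on the regular part, by countably many sufficiently small neighborhoods. Make their preimages disjoint. Then apply Egorov's theorem and inner regularity.

Choose open sets $K_j\subset O_j\Subset V_j\Subset U_j\Subset\Omega$ with the $U_j$ disjoint. Take $U_j$ so small that $\bar\mu(U_j\setminus K_j)\le\eta^2\bar\mu(K_j)$, that $|f-f_j|\le2\eta$ on $U_j$, and that Lemma 3.1 holds on $U_j$ for $w$ and $b_j$. Take $\chi_j\in C_c^\infty(U_j;[0,1])$ equal to $1$ on $V_j$. Define
$$\xi=\sum_j\chi_j\xi_j,\qquad G_j=\int_{K_j}\big[h(A_w,b)-\xi_j\cdot A_wb\big]d\mu_w .$$
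By construction,
$$\int\xi\cdot A_ub\,f\,d\mu_u\le-L(u)+C\eta,\qquad
\int\xi\cdot A_wb\,f\,d\mu_w+\sum_jf_jG_j\ge H(w)-C\eta. \tag{13}$$
Below, constants $C'$ may depend on these choices, but not on $\kappa$ or $\varepsilon$.

*Step 2: The informed seller's mechanism.* For regular $j$ let $\psi_{j,\varepsilon}(q)=\varepsilon^2\psi_j(q/\varepsilon)$. For singular $j$ let $\psi_{j,\varepsilon}(q)=-\lambda\operatorname{dist}(e_j\cdot q,\lambda\mathbb Z)$. For small $\varepsilon$, all these rebates are bounded by $\lambda^2$ in absolute value. Put
$$\tilde w(v)=\max_q\Big\{v\cdot q-w^*(q)+\sum_j\chi_j(v)\psi_{j,\varepsilon}(q)\Big\}.$$
On $V_j$ this equals $T_{\psi_{j,\varepsilon}}w$.

Each function of $v$ under the maximum is affine outside $\bigcup U_j$. It has Hessian at least $-C'\lambda^2I$ and gradient within $C'\lambda^2$ of $Q$. Adding $C'\lambda^2\sqrt{1+|v|^2}$ therefore makes $\tilde w$ convex. Next mix the result, with weight $C'\lambda^2$, with a linear function whose slope is a fixed interior point of $Q$. This brings all subgradients into $Q$. Finally add $C'\lambda^2$ to make the function positive on $\mathbf B$, and take the positive part.

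We obtain a mechanism $w_\varepsilon$ with
$$|w_\varepsilon-w|+|\nabla w_\varepsilon-\nabla\tilde w|\le C'\lambda^2\qquad\text{a.e. on }\mathbf B. \tag{14}$$

*Step 3: The thin layers.* We define sets $S_j\subset O_j^\varepsilon$ and a finitely valued unit field $\zeta$ on them such that
$$I_j:=\frac1\varepsilon\int_{S_j}b_j\cdot\big[\nabla\tilde w(v+\varepsilon\zeta(v))-\nabla\tilde w(v+\varepsilon\xi_j)\big]dv$$
satisfies
$$\liminf I_j\ge G_j-C\eta\,\bar\mu(K_j). \tag{15}$$

For regular $j$, take the cubes of a grid of side $\rho_j\varepsilon$ that meet $K_j$. In each, pick $v\in K_j$ and let $y=\nabla w(v)/\varepsilon$. Near this cube,
$$\varepsilon^{-2}\big[\tilde w(v+\varepsilon z)-w(v)-\varepsilon z\cdot\nabla w(v)\big]=T_{\psi_j(y+\cdot)}w_{v,\varepsilon}(z).$$
Lemma 4 supplies $S_j$ and $\zeta$ in the cube. Summing over cubes,
$$I_j\ge\big(h(M_j,b_j)-\xi_j\cdot M_jb_j-\eta\big)^+|K_j|\ge G_j-3\eta|K_j| .$$

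For singular $j$, take $S_j$ from Lemma 5 with $O=O_j$, and let $\zeta=e_j$. Write $b_j=(b_j\cdot e_j)e_j+b^\perp$. Since $|a-e_j|\le\eta$ on $K_j$,
$$e_j\cdot D^2w(O_j)e_j\ge(1-\eta^2)\mu_w(K_j),\qquad b^\perp\cdot D^2w(\bar O_j)b^\perp\le C\eta^2\bar\mu(K_j).$$
Also $|O_j|\le\eta^2\bar\mu(K_j)$. Apply Lemma 5 to the first component of $b_j$, and (1) to the second. This gives
$$\liminf I_j\ge2(b_j\cdot e_j)\,\mu_w(K_j)-C\eta\,\bar\mu(K_j).$$
The integrand of $G_j$ is $(a\cdot b)(1+e_j\cdot a)\le2b_j\cdot e_j+C\eta$. So (15) holds here too.

Let $S=\bigcup S_j$. For small $\varepsilon$, a ball of radius $\lambda$ meets at most one $S_j$, and the grid cubes are much smaller than $\lambda$. Lemmas 4 and 5 then give
$$|S\cap B_\lambda(v)|\le C\eta\,|B_\lambda(v)|\qquad\text{for every }v. \tag{16}$$

*Step 4: Hiding the layers.* Draw $z$ uniformly from $B_\lambda(0)$. Set $Z(v)=\zeta(v+z)$ if $v+z\in S$, and $Z(v)=\xi(v)$ otherwise. Let $F^z\in\mathcal N_\varepsilon$ be the law of $v+\varepsilon Z(v)$. Only types in a fixed compact subset of $\Omega$ move, so $F^z$ is carried by $\Omega$ for small $\varepsilon$.

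For any mechanism $\tilde u$, with $g=g_{\tilde u}$,
$$\Pi(\tilde u,F^z)=\Pi(\tilde u)+\int[g(v+\varepsilon\xi)-g(v)]f\,dv+\int_{S-z}[g(v+\varepsilon Z)-g(v+\varepsilon\xi)]f\,dv. \tag{17}$$

First take $\tilde u=u_\varepsilon$. The first term is at most $\Pi_0$, and Lemma 3.2 evaluates the second. By (16), each $v$ lies in $S-z$ with probability at most $C\eta$. So Lemma 1 bounds the expectation of the third term by $C\eta\varepsilon$. With (13),
$$\mathbb E_z\,\Pi(u_\varepsilon,F^z)\le\Pi_0-\varepsilon\big(L(u)-C\eta\big)+o(\varepsilon).$$

Now take $\tilde u=w_\varepsilon^z$. By (14) and Lemmas 1.3 and 1.4, the first term has expectation at least $\Pi_0-C'\lambda^2$. By Lemma 3.2, the second is $\varepsilon\int\xi\cdot A_wb\,f\,d\mu_w+o(\varepsilon)$, uniformly in $z$.

In the third term, $\xi=\xi_j$ on $S_j-z$. Use Lemma 3.1 to replace the change in profit by $b_j$ times the change in allocation, and replace $f$ by $f_j$. By Lemma 1.2, the total error is at most $C\eta\varepsilon$. By (14), the third term is thus at least
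$$\varepsilon\sum_jf_jI_j-C\eta\varepsilon-C'\lambda^2 .$$
With (13), (15) and $\lambda^2=\kappa^2\varepsilon$,
$$\mathbb E_z\,\Pi(w_\varepsilon^z,F^z)\ge\Pi_0+\varepsilon\big(H(w)-C\eta-C'\kappa^2\big)-o(\varepsilon).$$

Since $R(u_\varepsilon,F^z)\ge\Pi(w_\varepsilon^z,F^z)-\Pi(u_\varepsilon,F^z)$, the limit inferior in the statement is at least
$$L(u)+H(w)-C\eta-C'\kappa^2 .$$
Let $\kappa\to0$ and then $\eta\to0$. ∎

## 6 Minimax Regret

**Theorem 1 (Small Uncertainty)**
*Assume (A1)–(A3). For every $d\ge1$, as $\varepsilon\to0$:*

1. *minimax interim regret is $\bar R(\varepsilon)=(L+H)\varepsilon+o(\varepsilon)$;*
2. *maximin profit is $\Pi^-(\varepsilon)=\Pi_0-L\varepsilon+o(\varepsilon)$;*
3. *best case profit is $\Pi^+(\varepsilon)=\Pi_0+H\varepsilon+o(\varepsilon)$;*
4. *each $u\in\mathcal M$ has maximal interim regret $(L(u)+H)\varepsilon+o(\varepsilon)$ on $\mathcal N_\varepsilon$.*

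**Proof.** Choose $u_\varepsilon$ and $F_\varepsilon\in\mathcal N_\varepsilon$ with $\Pi(u_\varepsilon,F_\varepsilon)\ge\Pi^+(\varepsilon)-\varepsilon^2$. By (2), $\Pi(u_\varepsilon)\to\Pi_0$. By (3), every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges to a member of $\mathcal M$. Since $\Pi(u_\varepsilon)\le\Pi_0$, Proposition 2.1 gives
$$\Pi^+(\varepsilon)\le\Pi_0+H\varepsilon+o(\varepsilon). \tag{18}$$

By Proposition 2.2, each $u\in\mathcal M$ earns at least $\Pi_0-L(u)\varepsilon-o(\varepsilon)$ throughout $\mathcal N_\varepsilon$. With (18), this gives the upper bound in part 4. Proposition 3 gives the matching lower bound. It also follows that
$$\Pi^-(\varepsilon)\ge\Pi_0-L\varepsilon-o(\varepsilon). \tag{19}$$
Hence
$$\bar R(\varepsilon)\le\Pi^+(\varepsilon)-\Pi^-(\varepsilon)\le(L+H)\varepsilon+o(\varepsilon).$$

Now let $u_\varepsilon$ have maximal regret within $\varepsilon^2$ of $\bar R(\varepsilon)$. Since $F_0\in\mathcal N_\varepsilon$, we have $\Pi(u_\varepsilon)\to\Pi_0$. By (3) and Proposition 3, applied to every $w\in\mathcal M$,
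$$\liminf\bar R(\varepsilon)/\varepsilon\ge L+H .$$
This proves part 1 and forces equality in (18) and (19). ∎

**Corollary 1 (Prohorov Neighborhoods)**
*Assume (A1)–(A3) and $\Pi_0>0$. Fix a compact type space containing the support of $f$. Let $\bar R_P(\varepsilon)$ be minimax interim regret over the distributions on this space within Prohorov distance $\varepsilon$ of $F_0$. With $\bar r=\sup_\Omega|v|$,*
$$0<\frac{2\Pi_0}{\bar r}\le L+H\le\liminf_{\varepsilon\to0}\frac{\bar R_P(\varepsilon)}\varepsilon\le\limsup_{\varepsilon\to0}\frac{\bar R_P(\varepsilon)}\varepsilon<\infty .$$

**Proof.** Each $F$ in the Prohorov neighborhood is within total variation $\varepsilon$ of a member of $\mathcal N_\varepsilon$. Deleting items priced below cost from a menu, and offering the null item, lowers the profit from no type. So in computing $\Pi^*(F)$ we may assume that profits are nonnegative, and hence uniformly bounded on the type space. With (2), any fixed $u\in\mathcal M$ then has regret $O(\varepsilon)$. The bound $L+H\le\liminf\bar R_P/\varepsilon$ follows from (3) and Proposition 3 as before.

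For the first two inequalities, let $u\in\mathcal M$ and $\delta=\varepsilon/\bar r$. Let $F\in\mathcal N_\varepsilon$ be the law of $(1-\delta)v$. Divide all prices in $u$ by $1-\delta$. Because $c\ge0$, the resulting mechanism earns at least $\Pi(u,F)/(1-\delta)$ under $F_0$. So $\Pi(u,F)\le(1-\delta)\Pi_0$, and Proposition 2.2 gives $L(u)\ge\Pi_0/\bar r$. Finally, $H\ge L$. ∎

**Remark 1 (Finite Menus)**
Suppose the optimum is unique on $\Omega$ and is a finite menu whose items earn profits $g_k$. Then $A_u$ has rank one, so $H=L$ and
$$\bar R(\varepsilon)=2\varepsilon\sum_{k<l}|g_k-g_l|\int_{\Gamma_{kl}}f\,d\mathcal H^{d-1}+o(\varepsilon),$$
where $\Gamma_{kl}$ is the boundary between the buyers of items $k$ and $l$.

For one costless good with a unique optimal price $p_0>0$, the slope is $2p_0f(p_0)$. This is twice the probability of a sale. Random pricing does not reduce it, in contrast with the contamination result of Bergemann & Schlag (2005).

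**Remark 2 (The Envelope Theorem)**
Suppose the optimum is unique on $\Omega$. For any fixed field $\xi\in C_c^\infty(\Omega;\mathbb R^d)$ with $|\xi|\le1$, Lemma 3.2 and (3) show that moving types by $\varepsilon\xi$ raises optimal profit by at most $L\varepsilon+o(\varepsilon)$. The largest increase over $\mathcal N_\varepsilon$ is $H\varepsilon+o(\varepsilon)$. The two rates differ exactly when, on a subset of $\Omega$ of positive measure, the allocation has rank at least two and the profit gradient is nonzero.

**Remark 3 (Nonlinear Pricing)**
Let $Q$ be the unit ball, $c(q)=|q|^2/2$, and $f$ proportional to $((1-|v|^2)^+)^2$. Let $G$ be the distribution function of $r=|v|$. The optimum is unique on $\Omega$ and hence radial. Integration along rays, as in Armstrong (1996), gives the allocation $\varphi(r)v/r$, where
$$\varphi(r)=\Big(r-\frac{1-G(r)}{G'(r)}\Big)^+ .$$
This is nondecreasing because $G'$ is log-concave. Then
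$$L=\int_0^1(1-G)\,\varphi'\,dr,\qquad H=\int_0^1(1-G)\sqrt{\varphi'\Big(\varphi'+(d-1)\frac\varphi r\Big)}\,dr .$$
So $H>L$ for every $d\ge2$, although the model problem itself reduces to one dimension.

## 7 Conclusion

Under (A1)–(A3), the first order cost of small errors in valuations is determined by the mechanisms that are optimal for the model. Minimax interim regret equals, to first order, the whole gap between best case profit and maximin profit. The maximin rate follows the envelope formula. The best case rate also reflects the informed seller's gain from a discrete product line.

The result has three limits. The density must vanish smoothly at the edge of its support. Errors are measured in Euclidean distance, which the paraboloid argument uses. For Prohorov neighborhoods we determine the order of regret and a lower bound on its slope, but not the additional contribution of rare large errors.
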